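\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{upgreek}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[A viscous ergodic HJB equation: a short proof]{A viscous ergodic HJB equation with unbounded and measurable data: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Kouhkouh's existence and uniqueness theorem for the ergodic Hamilton-Jacobi-Bellman (HJB) equation in $\R^m$. The diffusion matrix is Lipschitz, bounded and uniformly elliptic, the drift and the cost are measurable with polynomial growth, the drift points inward, and all data are continuous in the control. We solve Dirichlet problems in balls and choose the constant so that the solution also vanishes at the center. Harnack's inequality in one fixed ball then gives a global bound. The growth exponent in the original statement is incorrect in general, and we prove the theorem with the optimal one.
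\end{abstract}

\maketitle

\section{Introduction}

We consider the following problem, in which both a constant and a function are unknown:
\begin{equation}\label{eq:pde}
\textit{Find $(c,u)$ such that}\quad H[u]:=\min_{\alpha\in A}\{-\cL_\alpha u+f(\cdot,\alpha)\}=c\quad\text{a.e. in }\R^m.
\end{equation}
Here $A$ is a compact subset of a Euclidean space and
\[
\cL_\alpha\varphi(x)=\tr\big(a(x,\alpha)D^2\varphi(x)\big)+b(x,\alpha)\cdot\nabla\varphi(x).
\]
In stochastic control, $\cL_\alpha$ generates a controlled diffusion, $f$ is a running cost, and $c$ stands for the least long-run average cost.

The data $a,b,f$ are Borel in $x$ and continuous in $\alpha$. The following assumptions are in force throughout, uniformly in $\alpha\in A$. Their labels are those of \cite{K}.
\begin{description}
\item[A1] $a$ is symmetric and Lipschitz in $x$, and $b$ is locally bounded.
\item[A2] $a\in W^{1,p}_\loc$ and $b\in L^p_\loc$ for some $p>m$ (a consequence of (A1)).
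\item[A3] $\underline\Lambda I\le a(x,\alpha)\le\overline\Lambda I$, where $0<\underline\Lambda\le\overline\Lambda$.
\item[A4] $b(x,\alpha)\cdot x\le\gamma_1-\gamma_2|x|^\chi$, where $\gamma_1,\gamma_2,\chi>0$.
\item[A5] $|f(x,\alpha)|\le K_f(1+|x|)^d$, where $d\ge1$.
\item[A6] $|b(x,\alpha)|\le K_b(1+|x|)^\theta$, where $\theta\in[0,d]$.
\end{description}
Continuity in $\alpha$ serves to select minimizers, as in the proof of \cite[Proposition 3.1]{K}. That paper also imposes four weak-$*$ continuity conditions (B1--B4), which we do not need, and a condition (A*) on operator domains, recalled in \S\ref{sec:meas}.

The \textbf{main result} (Theorem \ref{thm:main}) can be summarized as follows. \textit{Assume (A1--A6).}
\begin{enumerate}[label=(\roman*)]
\item \textit{(Existence) Problem \eqref{eq:pde} has a solution with $u\in W^{2,r}_\loc(\R^m)$ for all $r<\infty$ and $|u(x)|\le K(1+|x|^\kappa)$, where $\kappa=d+2-\chi$.}
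\item \textit{(Uniqueness) Among solutions of polynomial growth in $W^{2,r}_\loc(\R^m)$, with $r\ge1$ and $r>\frac m2$, the constant $c$ is the largest, and it determines $u$ up to an additive constant.}
\item \textit{(Representation) The constant $c$ is the mean of the cost under any invariant measure of a minimizing feedback. If (A*) holds, or if $a$ does not depend on $\alpha$, each feedback has exactly one invariant measure.}
\end{enumerate}

This is the main theorem of Kouhkouh \cite[\S4.3]{K} under fewer hypotheses, with \textbf{one necessary correction}. The growth exponent appears there as $d+1-\theta$ in the introduction and as $d-1+\theta$ in the theorem. Both values are false in general (Remark \ref{rmk:sharp}). The exponent $d+2-\chi$ is optimal, so we recover the printed bounds for exactly those parameters for which they are true. Note also that (ii) requires neither a locally Lipschitz drift nor $\theta=1$, both of which are assumed for uniqueness in \cite{K}.

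\medskip
\textbf{Related results.} The proof in \cite{K} obtains $(c,u)$ as a dual solution of an optimization problem over measures. It uses closed extensions of diffusion operators and stability estimates for their invariant measures. Other approaches are known.\\
\textbullet\quad\textbf{In the linear case.} Problem \eqref{eq:pde} is then a Poisson equation. Solutions with polynomial bounds are constructed in \cite{PV} by probabilistic methods and in \cite{BRSh} by analytic ones.\\
\textbullet\quad\textbf{In the nonlinear case.} The standard method is the vanishing discount. See \cite[Chapter 3]{ABG} for a controlled drift and \cite{BK} for nonlocal operators. Closest to our setting is the work of Bardi and Cesaroni \cite[\S6]{BC}, who allow a controlled diffusion but take locally Lipschitz coefficients and a bounded, uniformly continuous cost. In this method one first solves a discounted equation in the whole space. A Lyapunov function then controls the normalized solutions by their oscillation in a ball. That oscillation is bounded by a further argument, typically probabilistic or by contradiction, and finally the discount is sent to zero. Truncation to bounded domains with Neumann conditions is used in \cite{Ci}.

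\medskip
Our method has a single approximation and a direct estimate. We solve $H[u_n]=c_n$ in the ball $B_n$ with zero boundary values, and use the intermediate value theorem to choose $c_n$ so that $u_n(0)=0$. If $V$ is a radial Lyapunov function, the minima of $V\pm u_n$ are then forced into a fixed ball. There Harnack's inequality compares them with the known value $V(0)$. The result is $|u_n|\le V+C$ in all of $B_n$, which gives both compactness and the growth rate. This is Proposition \ref{prop:ball}. We have not found this argument in the literature, but it has familiar relatives. Dirichlet problems in expanding balls, normalized at the origin, are the usual route to principal eigenfunctions (see e.g.\ \cite{AB}). Harnack's inequality is applied near a minimum point in the theory of near-monotone costs \cite[\S3.6]{ABG}. For uniqueness we adapt the Liouville argument of \cite[Theorem 2.1]{BC}, and for the representation of $c$ a standard truncation from \cite[Chapter 2]{BKRS}.

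\textbf{Section \ref{sec:survey}} states the results that we quote. Existence and uniqueness rely only on the local theory of \S\ref{sec:local}. \textbf{Section \ref{sec:prelim}} collects the preliminary lemmas, and \textbf{Section \ref{sec:main}} contains the key estimate and the main theorem.

\section{Survey of known results}\label{sec:survey}

We write $B_R=\{|x|<R\}$ and $\jx=(1+|x|^2)^{1/2}$. The space $W^{2,r}$ consists of functions with two derivatives in $L^r$; it is denoted $W^{r,2}$ in \cite{K}. For $r\ge1$ and $r>\frac m2$ we always take continuous representatives. A \emph{feedback} is a Borel map $\upalpha:\R^m\to A$. We denote by $\cL_\upalpha$ the operator with coefficients $a(x,\upalpha(x))$ and $b(x,\upalpha(x))$, and set $f_\upalpha(x)=f(x,\upalpha(x))$.

\subsection{Elliptic equations in a ball}\label{sec:local}

The first theorem gathers the Aleksandrov maximum principle and the Krylov--Safonov estimates, which hold for measurable coefficients. They are elementary when $m=1$.

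\begin{theorem}[{\cite[Theorems 9.1, 9.20, 9.22 and Corollary 9.24]{GT}}]\label{thm:linear}
For each $R>0$ there are $C,q,\gamma>0$ such that the following hold for every feedback $\upalpha$, with $L=\cL_\upalpha$. If $\Omega\subset B_R$ is open and $w\in W^{2,m}_\loc(\Omega)\cap C(\overline\Omega)$, then
\begin{equation}\label{eq:abp}
\min_{\overline\Omega}w\ge\min_{\partial\Omega}w-C\|(Lw)^+\|_{L^m(\Omega)}.
\end{equation}
If $w\in W^{2,m}(B_{4R})$, then
\begin{equation}\label{eq:holder}
\|w\|_{C^\gamma(\overline B_R)}\le C\big(\sup_{B_{4R}}|w|+\|Lw\|_{L^m(B_{4R})}\big).
\end{equation}
If in addition $w\ge0$, then
\begin{align}
\sup_{B_R}w&\le C\big(\inf_{B_R}w+\|Lw\|_{L^m(B_{4R})}\big),\label{eq:harnack}\\
\|w\|_{L^q(B_R)}&\le C\big(\inf_{B_R}w+\|(Lw)^+\|_{L^m(B_{4R})}\big).\label{eq:weak}
\end{align}
\end{theorem}

\begin{theorem}[{\cite[Theorem 10.1.14]{Kr}}]\label{thm:dirichlet}
Let $B$ be a ball, $g\in C(\partial B)$, $c\in\R$ and $m<p<\infty$. There is $v\in W^{2,p}_\loc(B)\cap C(\overline B)$ with $H[v]=c$ a.e.\ in $B$ and $v=g$ on $\partial B$.
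\end{theorem}

This is the standard solvability theorem for Bellman equations; see also \cite[Theorem 1.2 and Remark 1.3]{DKL} for boundary data in $W^{2,p}$. It applies because $-H$ is convex and uniformly elliptic, $a$ is continuous in $x$ uniformly in $\alpha$, and $b,f$ are bounded in $B$. The constant $c$ is prescribed here, and no estimate uniform in the radius is asserted.

\subsection{Invariant measures}\label{sec:meas}

This subsection is used only for the representation of $c$. Let $L=\tr(\bar aD^2)+\bar b\cdot\nabla$ have Borel coefficients, with $\bar a$ symmetric and as in (A3) and $\bar b$ locally bounded. An \emph{invariant measure} of $L$ is a Borel probability measure $\mu$ with $\int L\varphi\,d\mu=0$ for all $\varphi\in C_0^\infty(\R^m)$.

\begin{theorem}\label{thm:meas}
\begin{enumerate}[label=(\alph*)]
\item \textup{(\cite[Theorem 1.5.2]{BKRS})} Every invariant measure of $L$ has a density in $L^{m/(m-1)}_\loc(\R^m)$.
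\item \textup{(\cite[Theorems 2.1, 5.7 and Example 5.1]{BRS})} If $\bar a$ is Lipschitz and $\bar b(x)\cdot x\to-\infty$ as $|x|\to\infty$, then $L$ has exactly one invariant measure. Its density is continuous and positive.
\end{enumerate}
\end{theorem}

By (b), each constant control $\alpha$ has a unique invariant measure $\mu_\alpha$. The additional hypothesis of \cite{K}, restricted to constant controls, reads:
\begin{description}
\item[A*] The domain of the closure of $(\cL_\alpha,C_0^\infty(\R^m))$ in $L^1(\mu_\alpha)$ is the same for all $\alpha\in A$.
\end{description}
The hypotheses of \cite{K} are phrased in terms of \emph{the} invariant measure of each feedback, so they presuppose its existence and uniqueness. We verify this premise under (A*) in Lemma \ref{lem:Astar}, which is the only use of (A*) and of the next result.

\begin{theorem}[Ornstein \cite{O}]\label{thm:ornstein}
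Let $P,Q$ be symmetric $m\times m$ matrices. If $\|\tr(PD^2\psi)\|_{L^1}\le C\|\tr(QD^2\psi)\|_{L^1}$ for all $\psi\in C_0^\infty(\R^m)$, then $P$ is a multiple of $Q$.
\end{theorem}

\section{Preliminary results}\label{sec:prelim}

Let $u\in W^{2,m}_\loc$. By measurable selection \cite[Theorem 18.19]{AlB}, there is a feedback $\upalpha$ with $H[u]=-\cL_\upalpha u+f_\upalpha$ a.e. We call it \emph{minimizing} for $u$. Since $H[v]\le-\cL_\upalpha v+f_\upalpha$ for any other $v$, we have
\begin{equation}\label{eq:lin}
\cL_\upalpha(v-u)\le H[u]-H[v].
\end{equation}
Apply \eqref{eq:abp} to $v-u$, then exchange $u$ and $v$. If $H[u]=c$ and $H[v]=c'$ in a ball $B$, with $u,v\in W^{2,m}_\loc(B)\cap C(\overline B)$, we obtain
\begin{equation}\label{eq:comp}
\max_{\overline B}|u-v|\le\max_{\partial B}|u-v|+C_B|c-c'|.
\end{equation}

For $k>0$ and all $\alpha\in A$, differentiation and (A3), (A4) give
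\begin{equation}\label{eq:hk}
\cL_\alpha\jx^k\le h_k(x):=k\jx^{k-2}\big((m+k)\overline\Lambda+\gamma_1-\gamma_2|x|^\chi\big).
\end{equation}
Note that $h_k(x)\sim-k\gamma_2|x|^{k-2+\chi}$ at infinity. Assumptions (A4) and (A6) force $\chi\le\theta+1\le d+1$, so $\kappa:=d+2-\chi\ge1$. Fix $N$ with $N\kappa\gamma_2>K_f+1$ and set $V(x)=N\jx^\kappa$. By (A5), there is $M>0$ such that
\begin{equation}\label{eq:lyap}
\cL_\alpha V(x)+|f(x,\alpha)|\le M-|x|^d\qquad\text{for all }x\in\R^m,\ \alpha\in A.
\end{equation}

The existence proof needs nothing more. The following commutator estimate, in the manner of Friedrichs, extends uniqueness from $r\ge m$ down to $r>\frac m2$.

\begin{lemma}\label{lem:moll}
Let $r\ge1$, $r>\frac m2$, and let $v\in W^{2,r}_\loc(\R^m)$ satisfy $H[v]\ge c$ a.e. There are $v_\delta\in W^{2,m}_\loc(\R^m)$ such that, as $\delta\to0$, $v_\delta\to v$ locally uniformly and $(c-H[v_\delta])^+\to0$ in $L^m_\loc$.
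\end{lemma}

\begin{proof}
If $r\ge m$, take $v_\delta=v$. Otherwise let $v_\delta=\eta_\delta*v$, where $\eta_\delta\ge0$ is a standard mollifier. By Sobolev's embedding, $v$ is continuous and $\nabla v\in L^m_\loc$. Hence $g:=f-c-b\cdot\nabla v$ belongs to $L^m_\loc(\R^m;C(A))$. The hypothesis says that $\tr(a(y,\alpha)D^2v(y))\le g(y,\alpha)$ for a.e.\ $y$ and all $\alpha$. Convolving and using the Lipschitz bound on $a$, we find $\tr(aD^2v_\delta)\le\eta_\delta*g+C\delta\,\eta_\delta*|D^2v|$. Therefore
\[
c-H[v_\delta]\le\max_{\alpha}|\eta_\delta*g-g|+\max_\alpha|b|\,|\nabla v_\delta-\nabla v|+C\delta\,\eta_\delta*|D^2v|.
\]
The first two terms tend to $0$ in $L^m_\loc$. By Young's inequality, the third is $O(\delta^{2-m/r})$ in $L^m_\loc$, and $2-m/r>0$.
\end{proof}

The last two lemmas concern invariant measures.

\begin{lemma}\label{lem:mean}
Let $\upalpha$ be a feedback and $\mu$ an invariant measure of $L=\cL_\upalpha$. Then $\mu$ has finite moments of all orders. If $v\in W^{2,m}_\loc(\R^m)$ and a Borel function $g$ both have polynomial growth and $Lv\le g$ a.e., then $\int g\,d\mu\ge0$.
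\end{lemma}

\begin{proof}
By Theorem \ref{thm:meas}(a) and mollification, $\int L\varphi\,d\mu=0$ for all compactly supported $\varphi\in W^{2,m}$. Suppose that $w\in W^{2,m}_\loc$ tends to $+\infty$ at infinity and that $Lw\le h$, where $h$ is locally bounded and bounded above. Take a smooth concave $\phi$ with $\phi'=1$ on $(-\infty,0]$ and $\phi=0$ on $[1,\infty)$. Then $\phi(w-j)$ is an admissible test function, and by concavity
\[
0=\int L\big(\phi(w-j)\big)\,d\mu\le\int\phi'(w-j)\,h\,d\mu.
\]
As $j\to\infty$ we have $\phi'(w-j)\uparrow1$, so $h\in L^1(\mu)$ and $\int h\,d\mu\ge0$. The choice $w=\jx^k$, $h=h_k$ gives the moments. For the second claim take $w=v+\varepsilon\jx^k$ and $h=g+\varepsilon h_k$ with $k$ large, and let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:Astar}
If (A*) holds, or if $a$ does not depend on $\alpha$, then $\cL_\upalpha$ has exactly one invariant measure for every feedback $\upalpha$.
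\end{lemma}

\begin{proof}
Fix $\beta\in A$. We claim that $a(x_0,\alpha)$ is a multiple of $a(x_0,\beta)$ for all $x_0,\alpha$. Only the case (A*) needs an argument. The densities of $\mu_\alpha$ and $\mu_\beta$ are continuous and positive, so the closed graph theorem gives
\[
\|\cL_\alpha\varphi\|_{L^1}\le C\big(\|\cL_\beta\varphi\|_{L^1}+\|\varphi\|_{L^1}\big)\qquad\text{for }\varphi\in C_0^\infty(x_0+B_1).
\]
Insert $\varphi(x)=\varepsilon^{2-m}\psi((x-x_0)/\varepsilon)$ and let $\varepsilon\to0$. This gives the hypothesis of Theorem \ref{thm:ornstein} with $P=a(x_0,\alpha)$ and $Q=a(x_0,\beta)$, and the claim follows.

Thus $a(x,\upalpha(x))=\lambda(x)a(x,\beta)$, where $\lambda$ is Borel and lies between two positive constants. Theorem \ref{thm:meas}(b) applies to $\lambda^{-1}\cL_\upalpha$. Finally, $\mu\mapsto\lambda\mu/\!\int\!\lambda\,d\mu$ is a bijection from the invariant measures of $\cL_\upalpha$ onto those of $\lambda^{-1}\cL_\upalpha$.
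\end{proof}

\section{Main results}\label{sec:main}

\subsection{The problem in a ball}

Let $V$ and $M$ be as in \eqref{eq:lyap}, and put $R=(2M)^{1/d}$.

\begin{proposition}\label{prop:ball}
There is $C_0$ with the following property. For every $n>4R$ there are $c_n\in[-M,M]$ and $u_n\in W^{2,m}_\loc(B_n)\cap C(\overline B_n)$ such that
\[
H[u_n]=c_n\quad\text{a.e. in }B_n,\qquad|u_n|\le V+C_0\quad\text{in }B_n.
\]
\end{proposition}

\begin{proof}
For $|c|\le M$, let $v_c$ solve $H[v_c]=c$ in $B_n$ with $v_c=0$ on $\partial B_n$ (Theorem \ref{thm:dirichlet}). Let $L=\cL_\upalpha$, where $\upalpha$ is minimizing for $v_c$. Then $Lv_c=f_\upalpha-c$, so by \eqref{eq:lyap}
\begin{equation}\label{eq:key}
L(V\pm v_c)\le M-|x|^d\mp c.
\end{equation}

\textit{Step 1. (Choice of the constant)}\\
For $c=\pm M$ the right side of \eqref{eq:key} is nonpositive. Hence \eqref{eq:abp} gives
\[
V(0)\pm v_{\pm M}(0)\ge V|_{\partial B_n}>V(0),
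\]
that is, $v_{-M}(0)<0<v_M(0)$. By \eqref{eq:comp}, $c\mapsto v_c(0)$ is continuous. So there is $c_n\in[-M,M]$ for which $u_n:=v_{c_n}$ vanishes at $0$.

\textit{Step 2. (The global bound)}\\
Let $w$ be either of the functions $V\pm u_n$. By \eqref{eq:key}, $Lw\le0$ in $B_n\setminus\overline B_R$. Moreover $w(0)=V(0)<w|_{\partial B_n}$. By \eqref{eq:abp}, the minimum of $w$ over $\overline B_n$ is therefore attained in $\overline B_R$. Harnack's inequality \eqref{eq:harnack}, applied to $w-\min w\ge0$, now yields
\[
w(0)-\min w\le C\|Lw\|_{L^m(B_{4R})}\le C_0.
\]
Here $C_0$ does not depend on $n$, because $|Lw|\le|LV|+|f_\upalpha|+M$. As $w(0)>0$, we conclude that $V\pm u_n\ge-C_0$ in $B_n$.
\end{proof}

\subsection{The Liouville property}

\begin{proposition}\label{prop:liouville}
Let $r\ge1$ and $r>\frac m2$. Suppose that $u\in W^{2,m}_\loc(\R^m)$ and $v\in W^{2,r}_\loc(\R^m)$ have polynomial growth and that $H[u]\le c\le H[v]$ a.e., for some $c\in\R$. Then $v-u$ is constant.
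\end{proposition}

\begin{proof}
Put $w=v-u$ and $w_\delta=v_\delta-u$, with $v_\delta$ from Lemma \ref{lem:moll}. Let $L=\cL_\upalpha$, where $\upalpha$ is minimizing for $u$. By \eqref{eq:lin}, $(Lw_\delta)^+\to0$ in $L^m_\loc$.

Choose $k>0$ with $w=o(\jx^k)$, and $\rho>0$ with $h_k\le0$ outside $B_\rho$. Apply \eqref{eq:abp} to $w_\delta+\varepsilon\jx^k$ in $B_n\setminus\overline B_\rho$. Let $\delta\to0$ and then $n\to\infty$. Since $w+\varepsilon\jx^k\to+\infty$ at infinity, we get
\[
w+\varepsilon\jx^k\ge\min_{\partial B_\rho}\big(w+\varepsilon\jx^k\big)\qquad\text{outside }B_\rho.
\]
Letting $\varepsilon\to0$ shows that $w$ attains its minimum over $\R^m$ in $\overline B_\rho$. For any $s\ge\rho$, apply \eqref{eq:weak} with radius $s$ to $w_\delta-\min_{\overline B_{4s}}w_\delta$ and let $\delta\to0$. This gives $\|w-\min w\|_{L^q(B_s)}=0$.
\end{proof}

\subsection{The ergodic HJB equation}

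\begin{theorem}\label{thm:main}
Assume (A1--A6), with data continuous in $\alpha$, and let $\kappa=d+2-\chi$.
\begin{enumerate}[label=(\roman*)]
\item There are $c\in\R$, $K>0$ and a function $u$, belonging to $W^{2,r}_\loc(\R^m)$ for every $r\in[1,\infty)$, such that
\[
H[u]=c\quad\text{a.e. in }\R^m,\qquad|u(x)|\le K(1+|x|^\kappa).
\]
In particular $u$ is continuous and twice differentiable almost everywhere.
\item Let $r\ge1$ and $r>\frac m2$. Let $v\in W^{2,r}_\loc(\R^m)$ have polynomial growth and solve $H[v]=c'$ a.e. Then $c'\le c$, and $v-u$ is constant if $c'=c$. When $r\ge m$, one always has $c'=c$.
\item If $\upalpha$ is a minimizing feedback for $u$ and $\mu_\upalpha$ is an invariant measure of $\cL_\upalpha$, then
\[
c=\int_{\R^m}f(x,\upalpha(x))\,d\mu_\upalpha(x).
\]
For an arbitrary feedback the same holds with $\le$ in place of $=$. If (A*) holds, or if $a$ does not depend on $\alpha$, then $\mu_\upalpha$ exists and is unique.
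\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1. (Existence)}\\
Take $(c_n,u_n)$ from Proposition \ref{prop:ball}, with minimizing feedbacks $\upalpha_n$. Both $u_n$ and $\cL_{\upalpha_n}u_n=f_{\upalpha_n}-c_n$ are locally bounded, uniformly in $n$. By \eqref{eq:holder} and the Arzel\`a--Ascoli theorem, along a subsequence $c_n\to c$ and $u_n\to u$ locally uniformly, and $|u|\le V+C_0$.

Given a ball $B$ and $p>m$, let $v\in W^{2,p}_\loc(B)\cap C(\overline B)$ solve $H[v]=c$ with $v=u$ on $\partial B$. By \eqref{eq:comp},
\[
\max_{\overline B}|u_n-v|\le\max_{\partial B}|u_n-u|+C_B|c_n-c|\longrightarrow0.
\]
Thus $u=v$ in $B$. Since $B$ and $p$ are arbitrary, (i) follows. Twice differentiability almost everywhere is a general property of $W^{2,p}_\loc$ functions with $p>m$ (see \cite[Appendix C]{CCKS}).

\textit{Step 2. (Uniqueness)}\\
If $c'\ge c$, then $v-u$ is constant by Proposition \ref{prop:liouville}, and hence $c'=c$. If $r\ge m$ and $c'\le c$, the same proposition applies with $u$ and $v$ exchanged.

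\textit{Step 3. (The ergodic constant)}\\
Every feedback satisfies $\cL_\upalpha u\le f_\upalpha-c$, so $c\le\int f_\upalpha\,d\mu_\upalpha$ by Lemma \ref{lem:mean}. A minimizing feedback also satisfies $\cL_\upalpha(-u)=c-f_\upalpha$, which gives the reverse inequality. The last assertion is Lemma \ref{lem:Astar}.
\end{proof}

\begin{remark}[The growth exponent]\label{rmk:sharp}
Take any admissible parameters, that is, $d\ge1$, $\theta\in[0,d]$ and $0<\chi\le\theta+1$. Let $A$ be a single point, and set
\[
a=I,\qquad b(x)=-\jx^{\chi-2}x,\qquad u(x)=\jx^{d+2-\chi},\qquad f=\Delta u+b\cdot\nabla u.
\]
These data are smooth and satisfy (A1--A6). As there is only one control, conditions (B1--B4) and (A*) of \cite{K} hold trivially. We have $H[u]=0$. By Theorem \ref{thm:main}(ii), every solution of \eqref{eq:pde} in $W^{2,m}_\loc$ with polynomial growth equals $u$ plus a constant. So no exponent below $d+2-\chi$ is possible.

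For instance, $d=1$ and $\chi=\frac12$ give growth of order $\frac52$, while $d+1-\theta\le2$ and $d-1+\theta\le1$ for every admissible $\theta$. In general, the exponent $d+1-\theta$ of \cite{K} is valid for all data with given parameters exactly when $\chi=\theta+1$. The exponent $d-1+\theta$ is valid exactly when $\chi+\theta\ge3$. In these cases the corresponding bound follows from Theorem \ref{thm:main}(i).
\end{remark}

\end{document}
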